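\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large \bf GroupLiNGAM with and without a threshold:\\
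The number of tests needed to find an exogenous set}\\
\vspace{8mm}
\begin{quote}
{\small {\bf Abstract:} GroupLiNGAM orders unknown groups of variables by searching for a subset whose mutual information with its regression residuals is below a threshold. The search visits exponentially many subsets. We determine how far it can be shortened by algorithms that know the covariance matrix, receive finitely many samples, and may ask whether the mutual information of any two uncorrelated linear statistics exceeds a threshold of their choice. If the thresholds are positive, then for almost every covariance matrix on $p$ variables, $2^{p-O(\sqrt p\log p)}$ tests are needed in the worst case. This holds even with two groups, Gaussian tails and an arbitrarily large score for every wrong subset. The hard distributions depend on the algorithm and obey no uniform smoothness bound. If the threshold may be zero and the data have an exponential moment, then $\log_2p!+O(p)$ tests give the whole ordering, and this is optimal up to the $O(p)$ term. We also give a fixed family of models that exhaustive search solves with $O(p)$ samples, but that requires $\Omega(\tau^22^p)$ statistical queries of tolerance $\tau$.}
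\end{quote}
\vspace{5mm}
\end{center}

\section{Introduction}
\label{se:intro}

In linear structural equation models, non-Gaussian noise reveals causal directions that covariances leave open \cite{SHHK06}. A common way to use this information is to test whether regressors are independent of residuals. DirectLiNGAM \cite{SIS11} orders $p$ variables by examining about $p^2/2$ candidates in this way.

Kawahara, Bollen, Shimizu and Washio \cite{KBSW10} extended the approach to unknown groups of variables whose external influences may be dependent within a group. Their GroupLiNGAM algorithm computes, for every subset, the mutual information between the subset and the residuals of the other variables. It divides the variables when this score is at most a threshold $\delta$. The cost limits it to about 15 variables, and its authors asked for a more efficient search that uses some discrete structure of the problem.

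The faster methods for groups that we build on make further assumptions. Entner and Hoyer \cite{EH12} take the groups as known. For cyclic models with mutually independent errors, Madaleno, Pereira and Markham \cite{MPM26} recover the groups in polynomial time by independent component analysis. In the same setting, Oh, Han and Park \cite{OHP26} use residual tests on $p^{O(s+d)}$ candidates, for groups of size $s$ with $d$ external parents, and prove lower bounds on the sample size. Lower bounds on the number of tests are known for a different task, learning a Markov equivalence class from conditional independences \cite{FZU26}. However, none of these results says whether the search in GroupLiNGAM is necessary. An algorithm might save work by omitting variables \cite{KBSW10,TSHW14}, or by testing well-chosen linear combinations of them \cite{DSZ22}.

In this paper, we allow all such choices. An algorithm knows the covariance matrix, receives any finite number of samples, and may ask whether the mutual information between two uncorrelated, vector-valued linear statistics is at most $\delta$. The number of tests it needs turns out to depend sharply on whether $\delta$ may be zero.
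\begin{itemize}
\item With positive thresholds, exhaustive search has the optimal exponent. For almost every covariance matrix, $2^{p-O(\sqrt p\log p)}$ tests are needed in the worst case over two-group models in which every wrong subset has a large score (Theorem~\ref{th:main}). This is our main result. The worst case is taken with no uniform bound on the smoothness of the density.
\item With $\delta=0$ and an exponential moment, the problem costs as much as sorting. The whole ordering can be found with $\log_2p!+5p$ tests, and $\log_2p!-1$ tests are necessary for success probability $1/2$ (Theorem~\ref{th:exact}).
\item If only the regression tests of \cite{KBSW10} are used, then for almost every covariance matrix $2^{p-1}-2$ tests are necessary for success probability $1/2$, whatever the thresholds (Corollary~\ref{co:regression}).
\end{itemize}
Thus exact independence has a discrete structure that removes the search, but tests with a positive threshold cannot exploit it.

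Sect.~\ref{se:model} defines the model and the tests. Sect.~\ref{se:hard} constructs the hard distributions, and Sect.~\ref{se:lower} proves the main lower bound. Exact tests are treated in Sect.~\ref{se:exact}. Sect.~\ref{se:sq} gives a statistical query bound for models in which every candidate is cheap to check, and Sect.~\ref{se:conclusion} concludes.

\section{GroupLiNGAM model and independence tests}
\label{se:model}

Let $V=\{1,\ldots,p\}$, $p\geq2$, be divided into ordered blocks. A {\em GroupLiNGAM model} \cite{KBSW10} is a system
\[
\bx=B\bx+\be,
\]
where $\Id-B$ is invertible and $b_{ij}=0$ if $j=i$ or if $j$ lies in a later block than $i$. Each $e_i$ is centered and non-Gaussian. The subvectors of $\be$ that belong to different blocks are mutually independent, and the joint law within a block is unrestricted. We assume that the covariance matrix $\Sigma$ of $\bx$ is finite and positive definite.

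For $T\subseteq V$, let $\bar T=V\setminus T$, let $\br^{(T)}$ be the residual of $\bx_{\bar T}$ regressed on $\bx_T$, and let $I(T)$ be the mutual information of $\bx_T$ and $\br^{(T)}$ in nats. We take the criterion of \cite{KBSW10} as a definition and call $T$ {\em exogenous} if $I(T)=0$. Every union of initial blocks is exogenous, including $\emptyset$ and $V$.

Put $z=\Sigma^{-1/2}\bx$. Every linear combination of the variables equals $\ip hz$ for a unique $h\in H:=\mathbb R^p$, and we identify it with $h$. Inner products are then covariances. The entries $y_1,\ldots,y_p$ of $\by=\Sigma^{-1}\bx$ form the basis of $H$ dual to $x_1,\ldots,x_p$. We write $P_E$ for the orthogonal projection onto a subspace $E$, and set
\[
W_T=\operatorname{span}\{x_i:i\in T\},\qquad P_T=P_{W_T},\qquad P_T^\perp=\Id-P_T.
\]
The space $W_T^\perp$ is spanned by the entries of $\br^{(T)}$, and also by the $y_j$ with $j\notin T$. For $C\subseteq D$, let $W(C,D)=W_D\cap W_C^\perp$. This is the span of the residuals of $\bx_{D\setminus C}$ on $\bx_C$, and its orthogonal complement is $W_C\oplus W_D^\perp$.

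\begin{definition}[test]
A test is a triple $(E,F,\delta)$, where $E$ and $F$ are nonzero orthogonal subspaces of $H$ and $\delta\geq0$. It accepts if the mutual information $MI(E,F)$ of $P_Ez$ and $P_Fz$ is at most $\delta$, and rejects otherwise. It is a regression test if $E=W(C,T)$ and $F=W(T,D)$ for some $C\subsetneq T\subsetneq D$.
\end{definition}

Regression tests cover all pairs examined by the algorithms of \cite{KBSW10}, including those in recursive calls and in runs on random subsets of the variables.

An {\em algorithm} knows $\Sigma$, receives $n<\infty$ independent samples, and makes at most $Q$ adaptively chosen tests, which are answered without error. It may be randomized. Its computation is unrestricted, apart from measurability. Its {\em success probability} on a class of models is the infimum, over the class, of the probability of a correct output.

We call $\Sigma$ {\em generic} if its entries on and above the diagonal are algebraically independent over $\mathbb Q$. Almost every positive definite matrix is generic. All minors of a generic matrix are nonzero, so no correlation or partial correlation vanishes. For $l\notin A$, let $r_{l|A}=P_A^\perp x_l$. Its inner products with $x_j$ for $j\notin A$, and with $y_i$ for $i\in A\cup\{l\}$, are ratios of minors up to sign. Hence, for generic $\Sigma$,
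\begin{equation}
\label{eq:generic}
r_{l|A}\in W_T\iff A\cup\{l\}\subseteq T,\qquad r_{l|A}\perp W_T\iff T\subseteq A.
\end{equation}

\begin{definition}[separated models]
For $\theta>0$, the class $\cM(\Sigma,\theta)$ consists of the GroupLiNGAM models with covariance $\Sigma$ and two blocks, $S$ followed by $\bar S$, such that $I(T)>\theta$ for all $T\notin\{\emptyset,S,V\}$ and the density of $\bx$ lies between two positive constant multiples of the $N(0,\Sigma)$ density. The constants may depend on the model. The correct output is $S$.
\end{definition}

Exhaustive search solves this class with $2^p-2$ regression tests at any threshold $\delta\in[0,\theta]$.

Two examples show why general tests could be much stronger. First, $x_i$ is independent of $y_j$ whenever $i\in S$ and $j\notin S$, so one rejection eliminates a quarter of the candidates. A hard model must therefore accept such tests. Second, omitting a variable outside $S$ preserves all dependence within the first block. A hard model must therefore retain similar dependence when a variable inside $S$ is omitted. We need to meet all requirements of this kind at once.

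\section{Construction of hard models}
\label{se:hard}

\subsection{Placing dependence in chosen subspaces}
\label{ss:construction}

We multiply a Gaussian density by rapidly oscillating cosines, as in a Riesz product. Gaussians modulated along a hidden direction are a known source of hard instances \cite{DKS17,BRST21}. Here we use many directions, drawn from prescribed subspaces. Since the two blocks must be independent, an oscillation placed in one subspace also appears in three others.

\begin{definition}[splitting and shadows]
A pair $(E,F)$ splits a subspace $U$ if $U\subseteq E\oplus F$, $U\not\subseteq E$ and $U\not\subseteq F$. The $S$-shadows of $U$ are
\[
U,\qquad P_SU,\qquad P_S^\perp U,\qquad (P_S-P_S^\perp)U.
\]
\end{definition}

Fix a nonempty set $S\subsetneq V$, a nonempty finite family $\cU_0$ of nonzero subspaces, an integer $m\geq1$ and a number $R>0$. Let $U_1,\ldots,U_M$ list each member of $\cU_0$ exactly $m$ times. Let $\xi=(\xi_1,\ldots,\xi_M)$ have independent entries, with $\xi_t$ standard Gaussian in $U_t$. Define
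\[
f_t(z)=\Bigl(1+\tfrac12\cos R\ip{P_S\xi_t}z\Bigr)\Bigl(1+\tfrac12\cos R\ip{P_S^\perp\xi_t}z\Bigr),\qquad f=\prod_{t=1}^Mf_t.
\]
We omit the first factor of $f_t$ if $P_SU_t=0$, and the second if $P_S^\perp U_t=0$. With $L_{ab}=aP_S+bP_S^\perp$, we have
\begin{equation}
\label{eq:expand}
f_t(z)=\sum_{a,b\in\{-1,0,1\}}4^{-|a|-|b|}\exp\bigl(\mathrm iR\ip{L_{ab}\xi_t}z\bigr),
\end{equation}
where the index of an omitted factor is fixed at $0$. For every term other than $(a,b)=(0,0)$, the space $L_{ab}U_t$ is a nonzero shadow of $U_t$.

Multiplying out gives $f(z)=\sum_\omega c(\omega)e^{\mathrm iR\ip\omega z}$, with {\em frequencies} $\omega=\sum_tL_{a_tb_t}\xi_t$. For fixed linear maps $A_t$ and a fixed subspace $G$, almost surely
\begin{equation}
\label{eq:as}
\sum_tA_t\xi_t\in G\iff A_tU_t\subseteq G\text{ for every }t,
\end{equation}
because a proper subspace has Gaussian measure zero. In particular, the frequencies are almost surely distinct. We set $c(\omega)=0$ if $\omega$ is not a frequency.

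We next correct the low-order moments. Let $\gamma$ denote the standard Gaussian measure on $H$ or on a subspace. Write $f=f'f''$, where $f'$ collects the factors that depend on $P_Sz$ and $f''$ those that depend on $P_S^\perp z$. Both lie in $[2^{-M},(3/2)^M]$. Set $\be_S=\bx_S$ and $\be_{\bar S}=\br^{(S)}$.

Choose $q'$, a polynomial of degree at most three in $\be_S$ times $\exp(-\|P_Sz\|^2)$, so that $(f'+q')\gamma$ and $\gamma$ give the same moments of $\be_S$ of degree at most three, except that each $e_i^3$ has mean $1/R$. This is a linear system whose matrix is a fixed positive definite Gram matrix. When the frequencies are distinct, its right side tends to zero as $R\to\infty$, by the Riemann--Lebesgue lemma. Hence $\sup|q'|\to0$. Define $q''$ in the same way from $\be_{\bar S}$.

Call $(\xi,R)$ {\em valid} if $|q'|,|q''|\leq2^{-M-1}$ everywhere. Put $\tilde f=(f'+q')(f''+q'')$ in that case and $\tilde f=1$ otherwise, and give $z$ the law $\tilde f\gamma$. In the valid case $\bx$ has covariance $\Sigma$, the vectors $\be_S$ and $\be_{\bar S}$ are independent, and each $e_i$ is centered and non-Gaussian. So we obtain a GroupLiNGAM model with blocks $S,\bar S$.

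The function $\tilde f$ lies between two positive constants that depend only on $M$. For almost every $\xi$, the pair $(\xi,R)$ is valid for all large $R$, and $\sup|\tilde f-f|\to0$. Therefore the characteristic function $\varphi$ of $z$ satisfies
\begin{equation}
\label{eq:chf}
\varphi(Rh)=\sum_\omega c(\omega)e^{-R^2\|h+\omega\|^2/2}+o(1)\longrightarrow c(h)\qquad(h\in H).
\end{equation}

We now give three lemmas on these models. All limits are taken as $R\to\infty$, with $(E,F)$ a fixed pair of orthogonal subspaces.

\begin{lemma}
\label{le:reject}
Suppose that $(E,F)$ splits $U\in\cU_0$, and that the restriction of $P_S$ to $U$ differs from those of $P_E$ and $P_F$. Then, almost surely,
\[
\liminf MI(E,F)\geq\kappa(m):=\tfrac1{32}\log(m/1024)-\log2.
\]
\end{lemma}
\begin{proof}
First, we show that $P_E$ agrees on $U$ with no $L_{ab}$, $a,b\in\{-1,0,1\}$. If it did, then for all $u\in U$,
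\[
0=\ip{P_Eu}{u-P_Eu}=a(1-a)\|P_Su\|^2+b(1-b)\|P_S^\perp u\|^2.
\]
Both terms are nonpositive. So $a=-1$ forces $P_SU=0$, and then we may replace $a$ by $0$. The same applies to $b$. The four cases with $a,b\in\{0,1\}$ give $U\subseteq F$, $U\subseteq E$, $P_S=P_E$ on $U$, or $P_S=P_F$ on $U$. All are excluded.

Next, number the vectors drawn from $U$ as $\xi_1,\ldots,\xi_m$, and let
\[
\Psi=\frac1m\sum_{t=1}^m\cos R\ip{\xi_t}z.
\]
This is a function of $(P_Ez,P_Fz)$. By \eqref{eq:chf}, $\lim\Ex\Psi\geq1/16$. Since $\Psi\leq1$, the event $\{\Psi\geq1/32\}$ has probability $\alpha\geq1/32$ for large $R$.

Now consider the product of the laws of $P_Ez$ and $P_Fz$. Under it, $\cos R\ip hz$ has mean $\operatorname{Re}\,\varphi(RP_Eh)\varphi(RP_Fh)$ for $h\in E\oplus F$. Take $h=\xi_s\pm\xi_t$ with $s\neq t$. By the first paragraph and \eqref{eq:as}, $P_Eh$ is almost surely not a frequency, so this mean tends to zero. Hence $\Psi^2$ has mean at most $1/m+o(1)$ under the product law, and the same event has probability $\beta\leq1024/m+o(1)$. The data processing inequality gives $MI(E,F)\geq\alpha\log(1/\beta)-\log2$.
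\end{proof}

\begin{lemma}
\label{le:accept}
If $(E,F)$ splits no $S$-shadow of any member of $\cU_0$, then $MI(E,F)\to0$ almost surely.
\end{lemma}
\begin{proof}
For a subspace $G$, let $f_t^G$ be the sum of the terms of \eqref{eq:expand} with $L_{ab}U_t\subseteq G$. The density $\tilde f_G$ of $P_Gz$ relative to $\gamma$ is obtained by integrating $\tilde f$ over $G^\perp$. This damps the term of frequency $\omega$ by the factor $\exp(-R^2\|\omega-P_G\omega\|^2/2)$. By \eqref{eq:as}, almost surely $\tilde f_G=\prod_tf_t^G+o(1)$, uniformly in $z$.

Let $G=E\oplus F$ and fix $t$. We claim that the shadows of $U_t$ contained in $G$ all lie in $E$ or all lie in $F$. Each of them lies in $E$ or in $F$ by assumption. Any two of the four maps that define the shadows have the other two in their span, so a subspace containing two shadows contains all four. Thus, if $G$ contains more than one shadow, it contains four. Two of these lie on the same side, and then all four do.

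The claim gives $f_t^G=f_t^Ef_t^F$, where one factor on the right equals $1$. Therefore $\tilde f_G=\tilde f_E\tilde f_F+o(1)$ uniformly. These densities lie between two positive constants, so
\[
MI(E,F)=\int\tilde f_G\log\frac{\tilde f_G}{\tilde f_E\tilde f_F}\,d\gamma\longrightarrow0.\qedhere
\]
\end{proof}

\begin{lemma}
\label{le:samples}
The law of $n$ samples of $z$, averaged over $\xi$, tends to $\gamma^n$ in total variation.
\end{lemma}
\begin{proof}
Its density relative to $\gamma^n$ is bounded independently of $R$, and equals
\[
\Ex_\xi\prod_{j=1}^n\tilde f(z_j)=\prod_{t=1}^M\Ex_{\xi_t}\prod_{j=1}^nf_t(z_j)+o(1).
\]
By \eqref{eq:expand}, the $t$-th factor is $1$ plus a finite combination of terms
\[
\exp\Bigl(-\tfrac12R^2\bigl\|P_{U_t}\textstyle\sum_jL_{a_jb_j}z_j\bigr\|^2\Bigr).
\]
In each term, the expression inside the norm is a nonzero linear function of $(z_1,\ldots,z_n)$. The density therefore tends to $1$ almost everywhere, and bounded convergence applies.
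\end{proof}

\subsection{Hiding the exogenous set}
\label{ss:hiding}

Let $\cU$ be a countable family of nonzero subspaces with $H\in\cU$. The {\em default answer} to a pair $(E,F)$ is to reject if the pair splits a member of $\cU$, and to accept otherwise. It does not depend on $S$. The next definition names the sets $S$ for which Lemmas~\ref{le:reject} and~\ref{le:accept} fail to produce this answer.

\begin{definition}[exceptional set]
If the default answer to $(E,F)$ is to reject, then $S$ is exceptional for $(E,F)$ when $P_S|_U\in\{P_E|_U,P_F|_U\}$ for every $U\in\cU$ that the pair splits. If the default answer is to accept, then $S$ is exceptional when the pair splits an $S$-shadow of a member of $\cU$.
\end{definition}

\begin{lemma}
\label{le:hide}
Let $\Sigma$ be generic and let $\cS$ be a nonempty family of nonempty proper subsets of $V$. Suppose that an algorithm uses only pairs with at most $\Delta$ exceptional sets in $\cS$, and uses a positive threshold whenever the default answer is to accept. Then, for every $\theta>0$, its success probability on $\cM(\Sigma,\theta)$ is at most $\rho:=(Q\Delta+1)/|\cS|$.
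\end{lemma}
\begin{proof}
Let $w$ consist of the samples and the random seed. The {\em default run} on $w$ is the run in which every test receives its default answer. At most $Q\Delta+1$ members of $\cS$ are the output of this run or are exceptional for one of its tests. Give $w$ the reference law in which the samples of $z$ are standard Gaussian. Some $S\in\cS$ is among these members with probability at most $\rho$. Fix this $S$ and a number $\eta>0$.

Whenever $S$ is not among them, each rejected test of the default run splits some $U\in\cU$ on which $P_S$ differs from $P_E$ and from $P_F$. Call such a $U$ a witness. Given a finite $\cU_0\subseteq\cU$ and an integer $m$, call $w$ {\em good} if, in its default run,
\begin{itemize}
\item $S$ is not the output and is exceptional for no test, and
\item every rejected test has a witness in $\cU_0$ and a threshold below $\kappa(m)$.
\end{itemize}
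A run has finitely many tests, $\cU$ is countable, and $\kappa(m)\to\infty$. So we can choose $\cU_0\ni H$ and $m$ such that $\kappa(m)>\theta$ and $w$ is good with reference probability at least $1-\rho-\eta$.

Apply the construction of Sect.~\ref{ss:construction} to $S$, $\cU_0$ and $m$. For $T\notin\{\emptyset,S,V\}$, the pair $(W_T,W_T^\perp)$ splits $H$. Also $P_S\neq P_T$, and $P_S\neq P_T^\perp$ because $\Sigma$ has no zero entry. By Lemma~\ref{le:reject}, the model belongs to $\cM(\Sigma,\theta)$ with probability tending to $1$.

For each good $w$ and almost every $\xi$, Lemmas~\ref{le:reject} and~\ref{le:accept} show that all answers in the default run are the true answers once $R$ is large. The actual run is then the default run, and it does not output $S$. By Fubini's theorem and bounded convergence, the event
\[
\{w\text{ is good and the algorithm outputs }S\}
\]
has probability tending to zero when $w$ has the reference law and is independent of $\xi$.

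When the samples come from the model, the joint law of $(\xi,w)$ has density $\prod_j\tilde f(z_j)$ relative to this product law. The density is bounded independently of $R$, so the probability of the event still tends to zero. By Lemma~\ref{le:samples}, $w$ fails to be good with probability at most $\rho+\eta+o(1)$. Hence the probability of output $S$, averaged over $\xi$, is at most $\rho+\eta+o(1)$. For large $R$, it is therefore at most $\rho+2\eta$ on some model in $\cM(\Sigma,\theta)$. Since $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{corollary}
\label{co:regression}
Let $\Sigma$ be generic and $\theta>0$. An algorithm that makes at most $Q$ tests, all of them regression tests with thresholds $\delta\geq0$, has success probability at most $(Q+1)/(2^p-2)$ on $\cM(\Sigma,\theta)$.
\end{corollary}
\begin{proof}
Let $\cU$ consist of all nonzero spaces $W(C,D)$, and $\cS$ of all nonempty proper subsets. A pair $E=W(C,T)$, $F=W(T,D)$ splits $U=W(C,D)$, so its default answer is to reject. Take $i\in T\setminus C$ and $j\in D\setminus T$. Then $r_{i|T\setminus\{i\}}\in E$ and $r_{j|T}\in F$. If $P_S=P_E$ on $U$, then \eqref{eq:generic} gives $T\subseteq S\subseteq T$. If $P_S=P_F$ on $U$, it gives $T\cup\{j\}\subseteq S\subseteq T\setminus\{i\}$, which is impossible. So Lemma~\ref{le:hide} applies with $\Delta=1$.
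\end{proof}

For $Q\leq2^p-3$ this bound is exact: test $Q$ distinct random subsets and, if all are rejected, guess one of the others.

\section{Lower bound for positive thresholds}
\label{se:lower}

We now allow arbitrary pairs $(E,F)$. By Lemma~\ref{le:hide}, it suffices to find a family $\cU$ for which every pair has few exceptional sets. Throughout this section, $\Sigma$ is generic, $p\geq100$, and
\[
k=\lfloor p/2\rfloor,\qquad N=\lceil\sqrt p\,\rceil,\qquad g=4N+3,\qquad\Delta=(2p)^{6N+1}.
\]
Note that $g\leq k$. Let $\cS$ be the family of $k$-element subsets of $V$.

\begin{definition}[wide space]
A wide space is a space $W(C,D)$ with $C\subseteq D$, $|C|\leq k-g$ and $|D|\geq k+g$.
\end{definition}

For example, $H=W(\emptyset,V)$ is wide. The main step is to show that a subspace containing no wide space contains an $S$-shadow of one for only a few sets $S$. We prove this by counting parameters. The {\em coordinates} of $h\in H$ are the $2p$ numbers $\ip h{x_i}$ and $\ip h{y_i}$, and $\trdeg$ denotes transcendence degree over $\mathbb Q$.

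\begin{lemma}
\label{le:trdeg}
If a field $\KK\subseteq\mathbb R$ contains the coordinates of $s$ linearly independent vectors, then $\trdeg\KK\geq sp-s(s-1)/2$.
\end{lemma}
\begin{proof}
Since $h=\sum_i\ip h{y_i}x_i$, the matrix $\Sigma$ maps the column $(\ip h{y_i})_i$ to the column $(\ip h{x_i})_i$. Complete the $s$ columns of the first kind by unit vectors to an invertible matrix $A$ over $\KK$. The first $s$ columns of the symmetric matrix $A^T\Sigma A$ have entries in $\KK$, and so do its first $s$ rows. Adjoining its remaining $(p-s)(p-s+1)/2$ entries gives a field that contains the entries of $\Sigma$. Thus
\[
\frac{p(p+1)}2\leq\trdeg\KK+\frac{(p-s)(p-s+1)}2.\qedhere
\]
\end{proof}

The next lemma resembles list-decoding bounds for random and generic linear codes \cite{ZP81,BGM23}. The idea of first bounding the dimension spanned by the list comes from that area \cite{ZP81}.

\begin{lemma}
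\label{le:list}
Suppose that $v\in H$ is orthogonal to no wide space. Then there are at most $\Delta$ sets $S\in\cS$ for which $P_Sv-\lambda v$ is orthogonal to some wide space for some $\lambda\in\{0,\frac12,1\}$.
\end{lemma}
\begin{proof}
Call such a set {\em bad}. For any $S$, the vector $h=P_Sv$ is the unique solution of the $p$ equations
\begin{equation}
\label{eq:h}
\ip h{y_i}=0\quad(i\notin S),\qquad\ip h{x_i}=\ip v{x_i}\quad(i\in S).
\end{equation}
If $S$ is bad, then $h-\lambda v\in W_C\oplus W_D^\perp$ for some wide space $W(C,D)$. Its component $a\in W_C$ satisfies
\begin{equation}
\label{eq:a}
\ip a{y_i}=0\quad(i\notin C),\qquad\ip a{x_i}=\ip h{x_i}-\lambda\ip v{x_i}\quad(i\in D).
\end{equation}

First, we show that the vectors $P_Sv$ of all bad sets lie in one space of dimension at most $2N-1$. We maintain a list of $s$ linearly independent vectors, their real span $Z$, and a field $\KK$ that contains their coordinates. Put $\Phi=\trdeg\KK-sp$. Initially the list consists of $v$, and $\KK$ is generated by its coordinates, so $\Phi\leq p$. As long as some bad $S$ has $h=P_Sv\notin Z$, we take one of the following steps.

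{\em Case 1: $a\notin Z+\mathbb Rh$.} Append $h$ and $a$ to the list. Adjoin to $\KK$ the $p$ coordinates of $h$ not given by \eqref{eq:h}, and the $|C|+p-|D|\leq p-2g$ coordinates of $a$ not given by \eqref{eq:a}. Then $\Phi$ decreases by at least $2g$.

{\em Case 2: $a=\mu h+b$ with $\mu\in\mathbb R$ and $b\in Z$.} Adjoin $\mu$ and the $s$ coefficients of $b$ in the list. The field now contains the coordinates of $b$. If $\mu\neq0$, then \eqref{eq:a} gives
\[
\ip h{y_i}=-\ip b{y_i}/\mu\qquad(i\in S\setminus C).
\]
If $\mu=0$, it gives
\[
\ip h{x_i}=\ip b{x_i}+\lambda\ip v{x_i}\qquad(i\in D\setminus S).
\]
Both $S\setminus C$ and $D\setminus S$ have at least $g$ elements. So the field contains at least $g$ coordinates of $h$ besides the $p$ in \eqref{eq:h}. Adjoin the others, at most $p-g$ in number, and append $h$ to the list. Then $\Phi$ decreases by at least $g-s-1$.

Before step $t$ we have $s\leq2t-1$, so this step decreases $\Phi$ by at least $g-2t$ in both cases. If $N$ steps could be taken, then, using $p\leq N^2$, we would reach
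\[
\Phi\leq p-Ng+N(N+1)\leq-2N^2-2N.
\]
But then $s\leq2N+1$, and Lemma~\ref{le:trdeg} gives $\Phi\geq-2N^2-N$. Hence the process stops after fewer than $N$ steps. At that point $\dim Z\leq2N-1$, and $P_Sv\in Z$ for all bad $S$.

Next, we count. For bad $S$, the system \eqref{eq:h} has a unique solution in $Z$, so some $\dim Z$ of its equations already determine that solution within $Z$. All these equations come from one list of $2p$ equations. Therefore $P_Sv$ takes at most $(2p)^{2N-1}$ values on bad sets.

Fix one such value $h$, and put
\[
C'=\{i:\ip h{y_i}\neq0\},\qquad D'=\{i:\ip{v-h}{x_i}=0\}.
\]
Every $S$ with $P_Sv=h$ satisfies $C'\subseteq S\subseteq D'$. Since $v=h+(v-h)\in W_{C'}\oplus W_{D'}^\perp$, the space $W(C',D')$ is not wide. So $|C'|>k-g$ or $|D'|<k+g$. In either case at most $p^{g-1}$ sets of size $k$ lie between $C'$ and $D'$. The number of bad sets is at most $(2p)^{2N-1}p^{4N+2}\leq\Delta$.
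\end{proof}

Let $\cU$ be the smallest family that contains the wide spaces and is closed under the following rule: if $U_*$ is wide and $L$ is an $S$-shadow of a member of $\cU$ for some $S\in\cS$, then $U_*+L\in\cU$. This family is countable, and each of its members contains a wide space.

\begin{lemma}
\label{le:few}
For this family $\cU$, every pair $(E,F)$ has at most $\Delta$ exceptional sets in $\cS$.
\end{lemma}
\begin{proof}
First, suppose that the pair splits some $U\in\cU$. We show that distinct $S,S'\in\cS$ cannot have $P_S=P_{S'}$ on $U$, which leaves at most two exceptional sets. Suppose they do, and let $W(C,D)\subseteq U$ be wide. Since $|C|<k<|D|$, we have $S\not\subseteq C$, and there is $l\in D\setminus C$ with $C\cup\{l\}\not\subseteq S$. By \eqref{eq:generic}, the vector $u=r_{l|C}\in U$ lies neither in $W_S$ nor in $W_S^\perp$. Hence $u$ and $h=P_Su=P_{S'}u$ are linearly independent.

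The $p$ coordinates $\ip u{x_i}$, $i\in C$, and $\ip u{y_i}$, $i\notin C$, are $0$ or $1$. Moreover, $\ip h{y_i}=0$ for $i\notin S\cap S'$, and $\ip h{x_i}=\ip u{x_i}$ for $i\in S\cup S'$. So the coordinates of $u$ and $h$ lie in a field generated by
\[
p+|S\cap S'|+(p-|S\cup S'|)\leq2p-2
\]
numbers. This contradicts Lemma~\ref{le:trdeg} with $s=2$.

Next, suppose that the pair splits no member of $\cU$, and that $G=E\oplus F$ contains a wide space $U_*$. If the pair split a shadow $L$ of a member, it would also split $U_*+L\in\cU$. So no set is exceptional.

Finally, suppose that $G$ contains no wide space. For each wide space, the vectors of $G^\perp$ orthogonal to it form a proper subspace of $G^\perp$. There are finitely many wide spaces, so some $v\in G^\perp$ is orthogonal to none. If $S$ is exceptional, then $G$ contains an $S$-shadow of a member of $\cU$, and hence an $S$-shadow of a wide space $U_*$. The maps that define shadows are symmetric, so one of
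\[
v,\qquad P_Sv,\qquad v-P_Sv,\qquad 2P_Sv-v
\]
is orthogonal to $U_*$. The first is excluded by the choice of $v$, and Lemma~\ref{le:list} bounds the number of such $S$ by $\Delta$.
\end{proof}

\begin{theorem}
\label{th:main}
Let $p\geq100$, let $\Sigma$ be generic and let $\theta>0$. An algorithm that receives any finite number of samples and makes at most $Q$ tests, all with positive thresholds, has success probability at most
\[
\frac{Q\,(2p)^{6\lceil\sqrt p\rceil+1}+1}{\binom p{\lfloor p/2\rfloor}}
\]
on $\cM(\Sigma,\theta)$. In particular, success probability $1/2$ requires $Q\geq2^{p-O(\sqrt p\log p)}$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{le:hide} and~\ref{le:few}, and use $\binom p{\lfloor p/2\rfloor}\geq2^p/(p+1)$.
\end{proof}

The threshold alone does not cause this difficulty. Suppose that $\Sigma$ is diagonal, that the two blocks are independent, and that every other division of $V$ has mutual information above $\delta$. If $A$ lies inside one block and $Y\subseteq\bar A$, then $MI(W_A,W_Y)$ depends only on the part of $Y$ in that block. Unless $A$ is the whole block, a binary search over initial segments $Y$ of $\bar A$ finds an element at which this quantity first exceeds $\delta$, and that element belongs to the same block. So $O(p\log p)$ tests at threshold $\delta$ find the blocks. The exponential cost arises when one block influences the other.

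\section{Ordering with exact tests}
\label{se:exact}

In this section we show that Theorem~\ref{th:main} fails for $\delta=0$. We assume that $\Ex\exp(\varepsilon\|\bx\|)<\infty$ for some $\varepsilon>0$, as holds throughout $\cM(\Sigma,\theta)$. The number of blocks is arbitrary.

A {\em complete ordering} is an ordered partition of $V$ whose initial unions form a maximal chain of exogenous sets. This is what the recursion of \cite{KBSW10} computes with exact scores and $\delta=0$. Indeed, if $C\subseteq D$ are exogenous, then the projections of $z$ onto $W_C$, $W(C,D)$ and $W_D^\perp$ are mutually independent. So $I(T)=MI(W(C,T),W(T,D))$ for $C\subsetneq T\subsetneq D$.

For disjoint $A,Y\subseteq V$, write $A\indep Y$ if $\bx_A$ is independent of $\by_Y$. These vectors are uncorrelated, so one test with $\delta=0$ decides the relation. Up to scale, $y_j$ is the residual of $x_j$ on all other variables. Such residuals have been used to find sinks \cite{TSHW14} and ancestors \cite{SB23}. The following lemma rests on the additivity of cumulant generating functions, a standard tool in independent subspace analysis \cite{The06}.

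\begin{lemma}
\label{le:pivot}
Let $D,C,Y,J\subseteq V$ be pairwise disjoint, with $D$ exogenous. Suppose that $(D\cup C)\indep Y$ holds and $(D\cup C)\indep(Y\cup J)$ fails. Then every exogenous set that contains $C$ meets $J$.
\end{lemma}
\begin{proof}
Let $\Lambda(h)=\log\Ex e^{\ip hz}$, which is finite near $0$. For subspaces $E,F$, the vectors $P_Ez$ and $P_Fz$ are independent exactly when $\Lambda(a+b)=\Lambda(a)+\Lambda(b)$ for all small $a\in E$ and $b\in F$.

Suppose that $T$ is exogenous, contains $C$ and avoids $J$. Take small vectors $d\in W_D$, $c\in W_C$, $b\in\operatorname{span}\by_Y$ and $u\in\operatorname{span}\by_J$. We have $\Lambda(h)=\Lambda(P_Th)+\Lambda(P_T^\perp h)$, with $c\in W_T$ and $u\in W_T^\perp$. Therefore
\[
\Lambda(d+c+b+u)=\Lambda(d+c+b)+\Lambda(d+b+u)-\Lambda(d+b).
\]
The first term on the right is $\Lambda(d+c)+\Lambda(b)$, because $(D\cup C)\indep Y$. The other two together equal $\Lambda(b+u)-\Lambda(b)$, because $D$ is exogenous. The total is $\Lambda(d+c)+\Lambda(b+u)$. So $(D\cup C)\indep(Y\cup J)$, a contradiction.
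\end{proof}

Alg.~\ref{alg:sort} combines this lemma with the stack of the path-based algorithm for strongly connected components \cite{Gab00}. The set $D$ holds the variables already ordered, and $O$ those not yet visited.

\begin{algorithm}[t]
\caption{GroupSort}
\label{alg:sort}
\begin{algorithmic}[1]
\STATE Set $D\leftarrow\emptyset$ and $O\leftarrow V$. Start with an empty stack and an empty output.
\WHILE{$D\neq V$}
\STATE If the stack is empty, remove any $j$ from $O$ and push $\{j\}$.
\STATE Let $C_1,\ldots,C_l$ be the stack, with $C_l$ on top. Put $A=D\cup C_l$, and $Y_t=O\cup C_1\cup\cdots\cup C_t$ for $0\leq t<l$.
\IF{$A\indep Y_0$ fails}
\STATE By binary search over initial segments of $O$, find $Y\subseteq O$ and $j\in O\setminus Y$ such that $A\indep Y$ holds and $A\indep(Y\cup\{j\})$ fails. Remove $j$ from $O$ and push $\{j\}$.
\ELSIF{$A\indep Y_{l-1}$ holds}
\STATE Pop $C_l$, append it to the output, and set $D\leftarrow A$.
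\ELSE
\STATE Test $Y_{l-2},Y_{l-3},\ldots$ in turn to find $t$ such that $A\indep Y_{t-1}$ holds and $A\indep Y_t$ fails. Replace $C_t,\ldots,C_l$ by their union.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:exact}
For every GroupLiNGAM model with an exponential moment, Alg.~\ref{alg:sort} returns a complete ordering after at most $\log_2p!+5p$ tests with $\delta=0$. Conversely, for generic $\Sigma$, an algorithm with at most $Q$ tests has success probability at most $2^Q/p!$ for this task, even on models with covariance $\Sigma$ whose blocks are single variables.
\end{theorem}
\begin{proof}
We maintain two invariants: $D$ is exogenous, and every exogenous set that meets $C_t$ contains $C_t\cup\cdots\cup C_l$. Line~3 clearly preserves them. In Line~6, Lemma~\ref{le:pivot} shows that every exogenous set containing $C_l$ contains $j$. In Line~10, an exogenous set that meets the new union contains $C_l$. It then meets $C_t$ by Lemma~\ref{le:pivot}, and so contains the union. In Line~8 we have $Y_{l-1}=\bar A$, so $A$ is exogenous. The second invariant shows that no exogenous set lies strictly between $D$ and $A$. Hence the output is a complete ordering.

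An iteration that ends in Line~6 uses at most $1+\lceil\log_2|O|\rceil$ tests. The values of $|O|$ are distinct, so these iterations use at most $\log_2p!+2p$ tests in total. An iteration that ends in Line~8 uses at most two tests and shortens the stack by one. An iteration that ends in Line~10 uses at most $2+(l-t)$ tests and shortens it by $l-t\geq1$. Only $p$ sets are ever pushed, so these iterations use at most $3p$ tests.

For the converse, fix a linear order of $V$, and let $A_j$ be the set of predecessors of $j$. The vectors $r_{j|A_j}$ form an orthogonal basis of $H$. Let the coordinates of $z$ in the normalized basis be independent. Let each be standard Gaussian with probability $1-\eta$, and centered uniform of variance one with probability $\eta$. This is a model with covariance $\Sigma$, singleton blocks and $e_j=r_{j|A_j}$.

The Darmois--Skitovich theorem \cite{KLR73} states that if two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian. For exogenous $T$, apply it to $P_Te_j$ and $P_T^\perp e_j$. Their coefficients on $e_j$ are $\|P_Te_j\|^2/\|e_j\|^2$ and $\|P_T^\perp e_j\|^2/\|e_j\|^2$, so $e_j$ lies in $W_T$ or in $W_T^\perp$. By \eqref{eq:generic}, $j\in T$ then implies $A_j\subseteq T$. Thus the chosen order is the only complete ordering.

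For fixed samples and seed, an algorithm has at most $2^Q$ possible outputs. For each of the $p!$ orders, the law of the samples is within $np\eta$ of $\gamma^n$ in total variation. So the probability of a correct output, averaged over the orders, is at most $2^Q/p!+np\eta$. Let $\eta\to0$.
\end{proof}

\section{Scores computed from few samples}
\label{se:sq}

In the models behind Theorem~\ref{th:main}, the given samples are too few to carry out the tests. We now give a fixed family in which each candidate is easy to check from data, but the search is still hard for algorithms based on averages. A {\em statistical query} of tolerance $\tau$ \cite{Kea98} specifies a function $\psi:H\to[-1,1]$ and receives any number within $\tau$ of $\Ex\psi(z)$. The lower bound uses the standard orthogonality argument \cite{BFJKMR94}.

\begin{proposition}
\label{pr:sq}
For generic $\Sigma$, there are a vector $\omega\in H$ and, for each nonempty $S\subsetneq V$, a GroupLiNGAM model with covariance $\Sigma$ and blocks $S,\bar S$, such that the following holds.
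\begin{enumerate}
\item The score $|\varphi(\omega)-\varphi(P_T\omega)\varphi(P_T^\perp\omega)|$ is zero for $T=S$ and at least $1/20$ for all other nonempty $T\subsetneq V$. Given $\Sigma$ and $\omega$, exhaustive search with the empirical score finds $S$ with probability at least $2/3$ from $O(p)$ samples.
\item For every algorithm that knows $\Sigma$ and $\omega$ and accesses the model only through $Q$ statistical queries of tolerance $\tau$, there are a model in the family and valid answers for which it finds $S$ with probability at most $(Q/\tau^2+1)/(2^p-2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $P_S\neq P_T^\perp$ for all nonempty $S,T$, the maps $0$, $\pm\Id$, $\pm P_S$, $\pm P_S^\perp$ and $\pm(P_S-P_S^\perp)$ are all distinct as $S$ ranges over the nonempty proper subsets. Fix $\xi\in H$ at which they take distinct values. For every $S$, use the construction of Sect.~\ref{ss:construction} with $\cU_0=\{H\}$, $m=1$ and this $\xi$. Put $\omega=R\xi$, with $R$ large.

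The score of $S$ is zero by independence. By \eqref{eq:chf}, the score of every other candidate tends to $1/16$. Hoeffding's inequality and a union bound show that $O(p)$ samples estimate all the required values of $\varphi$ to within $1/200$. This proves (1).

For (2), let $\tilde f_S$ be the density for $S$, and put $f_0=1+\frac18\cos\ip\omega z$. Up to a uniform $o(1)$, the difference $g_S=\tilde f_S-f_0$ equals
\[
\tfrac12\cos\ip{P_S\omega}z+\tfrac12\cos\ip{P_S^\perp\omega}z+\tfrac18\cos\ip{(P_S-P_S^\perp)\omega}z.
\]
The Gram matrix of the $g_S$ in $L^2(\gamma)$ therefore tends to $33/128$ times the identity. For large $R$, it follows that $\sum_S(\int\psi g_S\,d\gamma)^2\leq1$ for every query $\psi$. So the answer $\int\psi f_0\,d\gamma$ is valid for all but at most $1/\tau^2$ sets $S$. Give this answer whenever it is valid. For each random seed, the algorithm then produces the same output for all but $Q/\tau^2$ sets. Averaging over $S$ proves (2).
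\end{proof}

\section{Conclusions}
\label{se:conclusion}

We have bounded how far the search in GroupLiNGAM can be shortened by tests between uncorrelated linear statistics. For generic covariance matrices, positive thresholds require $2^{p-o(p)}$ tests in the worst case, although the exogenous set is separated from every other candidate by a large margin. Exact tests, under an exponential moment, reduce the number to $\log_2p!+O(p)$. This gain requires tests other than the regression tests of the original algorithm.

Theorem~\ref{th:main} has a definite scope. Its hard model is chosen after the algorithm and has a rapidly oscillating density. It does not cover conditional independence tests, tests on nonlinear functions of the data, or access to the numerical value of an unbounded mutual information. Nor does it cover narrower models, such as those whose errors are mixtures of a few independent sources. A subexponential algorithm with positive thresholds must therefore use further information or further assumptions. We do not know whether the factor $2^{O(\sqrt p\log p)}$ can be replaced by a constant, as it can for regression tests.

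{\small
\begin{thebibliography}{99}

\bibitem{BFJKMR94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich, \emph{Weakly learning DNF and characterizing statistical query learning using Fourier analysis}, Proc.\ STOC, 1994.

\bibitem{BGM23} J.~Brakensiek, S.~Gopi and V.~Makam, \emph{Generic Reed--Solomon codes achieve list-decoding capacity}, Proc.\ STOC, 2023.

\bibitem{BRST21} J.~Bruna, O.~Regev, M.~J. Song and Y.~Tang, \emph{Continuous LWE}, Proc.\ STOC, 2021.

\bibitem{DSZ22} H.~Dai, P.~Spirtes and K.~Zhang, \emph{Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models}, arXiv:2210.11021, 2022.

\bibitem{DKS17} I.~Diakonikolas, D.~M. Kane and A.~Stewart, \emph{Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures}, Proc.\ FOCS, 2017.

\bibitem{EH12} D.~Entner and P.~O. Hoyer, \emph{Estimating a causal order among groups of variables in linear models}, arXiv:1207.1977, 2012.

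\bibitem{FZU26} M.~Franquesa Mon\'es, J.~Zhang and C.~Uhler, \emph{On the number of conditional independence tests in constraint-based causal discovery}, arXiv:2603.21844, 2026.

\bibitem{Gab00} H.~N. Gabow, \emph{Path-based depth-first search for strong and biconnected components}, Inform.\ Process.\ Lett.\ \textbf{74} (2000), 107--114.

\bibitem{KLR73} A.~M. Kagan, Yu.~V. Linnik and C.~R. Rao, \emph{Characterization problems in mathematical statistics}, Wiley, 1973.

\bibitem{KBSW10} Y.~Kawahara, K.~Bollen, S.~Shimizu and T.~Washio, \emph{GroupLiNGAM: Linear non-Gaussian acyclic models for sets of variables}, arXiv:1006.5041, 2010.

\bibitem{Kea98} M.~Kearns, \emph{Efficient noise-tolerant learning from statistical queries}, J.~ACM \textbf{45} (1998), 983--1006.

\bibitem{MPM26} F.~Madaleno, F.~C. Pereira and A.~Markham, \emph{Coarsening linear non-Gaussian causal models with cycles}, arXiv:2605.10163, 2026.

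\bibitem{OHP26} S.~Oh, S.~Han and G.~Park, \emph{The statistical cost of causal discovery with feedback}, arXiv:2609.34050, 2026.

\bibitem{SB23} C.~Schultheiss and P.~B\"uhlmann, \emph{Ancestor regression in linear structural equation models}, arXiv:2205.08925, 2022.

\bibitem{SHHK06} S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen and A.~Kerminen, \emph{A linear non-Gaussian acyclic model for causal discovery}, J.~Mach.\ Learn.\ Res.\ \textbf{7} (2006), 2003--2030.

\bibitem{SIS11} S.~Shimizu, T.~Inazumi, Y.~Sogawa, A.~Hyv\"arinen, Y.~Kawahara, T.~Washio, P.~O. Hoyer and K.~Bollen, \emph{DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model}, J.~Mach.\ Learn.\ Res.\ \textbf{12} (2011), 1225--1248.

\bibitem{TSHW14} T.~Tashiro, S.~Shimizu, A.~Hyv\"arinen and T.~Washio, \emph{ParceLiNGAM: A causal ordering method robust against latent confounders}, arXiv:1303.7410, 2013.

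\bibitem{The06} F.~J. Theis, \emph{Towards a general independent subspace analysis}, Proc.\ NIPS, 2006.

\bibitem{ZP81} V.~V. Zyablov and M.~S. Pinsker, \emph{List concatenated decoding}, Problemy Peredachi Informatsii \textbf{17} (1981), no.~4, 29--33.

\end{thebibliography}}

\end{document}
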